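# THE WORST-CASE NUMBER OF DISTINCT GOODS IN APPROXIMATE EQUILIBRIA OF MATCHING FOR TEAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many distinct goods must be traded in an $\epsilon$-approximate equilibrium of a matching for teams problem with $N$ agent categories. For types in $[0,1]^d$, qualities in $[0,1]^{d_0}$, and $\frac1N$-Lipschitz costs, we determine the worst-case number up to factors depending only on $d$ and $d_0$. It is $\min\{\sqrt N/\epsilon,\ \epsilon^{-2d_0/(d_0+1)}\}$ if $d=1$, it is $\epsilon^{-2}(1+\log\min\{N,1/\epsilon\})$ if $d=2<d_0$, and it is $\epsilon^{-\min\{d,d_0\}}$ otherwise. These orders come from one formula, which also covers unequally weighted categories, arbitrary compact quality spaces, and costs that are semiconcave of order $\alpha\in[1,2]$ in the type and Lipschitz in the quality. Our upper and lower bounds match except for $(d,\alpha)=(3,\frac32)$ and $(4,2)$, where a logarithmic gap remains. The upper bound combines partial colouring with the Gaussian correlation inequality. The lower bounds use Walsh wavelet packets and random matching.

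*Key words and phrases.* matching for teams; sparse equilibria; discrepancy; optimal matching.

## 1. Introduction

This paper studies the welfare that a market of teams loses when only a limited number of distinct goods can be traded. We use the model of Carlier and Ekeland [9] with quantitative regularity assumptions.

Fix $d\in\mathbb N$, $d_0\in\mathbb N\cup\{\infty\}$, and $\alpha\in[1,2]$, and let $\mathcal X:=[0,1]^d$. Let $\mathcal S$ consist of the functions $f:\mathcal X\to\mathbb R$ such that every $y\in\mathcal X$ admits a vector $v_y$ with $\|v_y\|_2\le1$ and
$$f(x)\le f(y)+\langle v_y,x-y\rangle+\|x-y\|_2^\alpha\qquad\forall x\in\mathcal X.$$
For $\alpha=1$, this class lies between the 1-Lipschitz and the 2-Lipschitz functions. For $\alpha=2$, it is a normalized class of Lipschitz semiconcave functions.

**Assumption 1.1** (Instances). *Let $\lambda=(\lambda_1,\dots,\lambda_N)$ be positive weights with sum 1. An instance consists of:*

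- (A1) *type measures $\mu_1,\dots,\mu_N\in\mathcal P(\mathcal X)$;*
- (A2) *a quality space $\mathcal Z$, which is a compact subset of $[0,1]^{d_0}$ if $d_0<\infty$ and any compact metric space if $d_0=\infty$;*
- (A3) *functions $c_i:\mathcal X\times\mathcal Z\to\mathbb R$ such that $c_i(\cdot,z)\in\mathcal S$ and $c_i(x,\cdot)$ is 1-Lipschitz for all $x,z$.*

A team contains one agent of each category. When it trades a good of quality $z$, its member of category $i$ and type $x$ bears the cost $\lambda_ic_i(x,z)$. The following relaxed notion of equilibrium is due to Neufeld and Xiang [16].

**Definition 1.2** ($\epsilon$-matching equilibrium). *A measure $\nu\in\mathcal P(\mathcal Z)$, couplings $\gamma_i$ of $\mu_i$ and $\nu$, and continuous transfers $\varphi_i:\mathcal Z\to\mathbb R$ with $\sum_i\varphi_i=0$ form an $\epsilon$-matching equilibrium if*
$$\sum_{i=1}^N\int\Big(\lambda_ic_i(x,z)-\varphi_i(z)-\min_{z'\in\mathcal Z}\{\lambda_ic_i(x,z')-\varphi_i(z')\}\Big)\,\gamma_i(\mathrm dx,\mathrm dz)\le\epsilon.$$

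Write $W_c$ for the optimal transport cost under $c$, and put
$$J(\nu):=\sum_{i=1}^N\lambda_iW_{c_i}(\mu_i,\nu).$$
The sum in Definition 1.2 is a duality gap for the minimization of $J$. By [9], the primal and dual optima are attained and equal. Hence $\nu$ is part of an $\epsilon$-matching equilibrium exactly when $J(\nu)\le\min J+\epsilon$. We study
$$\Delta_q:=\min_{|\operatorname{supp}\nu|\le q}J(\nu)-\min_\nu J(\nu),\qquad E(q,\lambda):=\sup_{\text{instances}}\Delta_q,\qquad q^\star(\epsilon,\lambda):=\min\{q\in\mathbb N:E(q,\lambda)\le\epsilon\}.$$
Thus $q^\star(\epsilon,\lambda)$ is the least number of goods that suffices in every instance.

**Application 1.3** (Scalar preferences). The third experiment of [16] satisfies Assumption 1.1 with $d=\alpha=1$, $d_0=2$, and $\lambda_i=1/N$. The sparsity result [16, Corollary 2.14] allows 611 goods in that experiment, and order $\epsilon^{-2}$ goods as the accuracy varies. The computed solutions have far fewer. Their average support size grows from about 87 at $N=4$ to about 157 at $N=100$ [16, Table 4.1]. This observation prompts our question: do low-dimensional types guarantee sparser equilibria, and how does the guarantee depend on $N$? For the class containing this experiment, we show that $q^\star$ has order $\min\{\sqrt N/\epsilon,\epsilon^{-4/3}\}$.

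**Application 1.4** (Multi-marginal transport). Let $F:\mathcal X^N\to\mathbb R$ satisfy $|F(x)-F(z)|\le\sum_i\lambda_i\|x_i-z_i\|_2$. Take $\mathcal Z=\mathcal X^N$ with the metric $2\max_i\|z_i-z_i'\|_2$, and $c_i(x,z)=F(z)+\|x-z_i\|_2$. Then $\min J$ is the optimal multi-marginal transport cost for $F$. If $\nu$ has $q$ atoms, drawing the $N$ types independently given $z$ gives a mixture of $q$ product measures with marginals $\mu_1,\dots,\mu_N$ and cost at most $J(\nu)$. For $d=1$ and equal weights, our results therefore give an exactly feasible $\epsilon$-optimal plan that is a mixture of $O(\sqrt N/\epsilon)$ product measures.

**Related work.** Three existing arguments bound the number of goods. We describe them for equal weights and Lipschitz costs.

- *Discretizing the quality space* gives $O(\epsilon^{-d_0})$ goods. The bound from [16, Corollary 2.14 and Theorem 2.20] is $O(\epsilon^{-d}+\epsilon^{-d_0})$.
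- *Carathéodory's theorem*, as used for moment-constrained transport [2] and discrete barycenters [3], gives $O(N\epsilon^{-d})$ goods.
- *Independent sampling* gives $O(\epsilon^{-\max\{2,d\}})$ goods, with an additional logarithm if $d=2$ [1, 6]. Hundrieser, Staudt, and Munk [12] proved the corresponding sampling rates for semiconcave costs. We borrow their use of the fact that $c$-transforms do not increase covering numbers.

For $d=1$, $d_0=\infty$, and $N=1/\epsilon$, the best of these bounds is $\epsilon^{-2}$. We show that the true order is $\epsilon^{-3/2}$.

Cances, Mérigot, and Nenna [8] bound the error of particle approximations of multi-marginal plans through the box dimension of an optimizer, or under supermodularity, with constants that depend on the number of marginals. Portales, Pauwels, and Cazelles [18] study the statistical error of barycenters with a prescribed number of atoms. Neumayer, Schäfer, and Ullrich [17] obtain optimal positive quadrature rules in reproducing kernel Hilbert spaces. Applied to a sum of $N$ Sobolev kernels, their result offers another route to the $N$-dependent part of our upper bound for $\alpha=1$. We know of no earlier work that determines the joint dependence of $q^\star$ on $N$ and $\epsilon$.

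Our proofs adapt several known techniques. Repeated partial colouring of light atoms was used by Matoušek [15] for zonoids. The factor $\sqrt N$ has an analogue in the partial colouring of $N$ permutations by Spencer, Srinivasan, and Tetali (see [19, Section 1.1]). Stratification by small cells is classical [5]. The link between entropy and small ball probabilities is due to Kuelbs and Li [13] and Li and Linde [14], and our Fourier estimate follows Bobkov and Ledoux [6]. The lower bounds use wavelet packet bases [10], a volume argument in the manner of Szarek [21], and the theorem of Ajtai, Komlós, and Tusnády [1].

**Contributions and outline of the paper.**

1. We show that any quality measure can be thinned to $q$ of its support points with an explicit loss (Theorem 2.1).
2. We prove that this loss has the optimal worst-case order for all $q$, $N$, and $\lambda$, apart from two pairs $(d,\alpha)$ (Theorem 2.2). Corollaries 2.3 and 2.4 evaluate it.
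3. For Lipschitz costs, equal weights, a common type measure, and unrestricted qualities, we find the exact worst-case loss as $N\to\infty$ (Proposition 2.6). We also give an instance with bounded densities whose loss has order $\sqrt N/q$ for all $q\ge N$ (Proposition 2.7).

Section 2 states the results and Section 3 proves them.

**Notions and notations.** We write $[n]:=\{1,\dots,n\}$, $a\wedge b:=\min\{a,b\}$, $1/0:=\infty$, and $1/\infty:=0$. The image of a measure $\nu$ under a map $\chi$ is $\chi_\#\nu$, and $W_1$ is the 1-Wasserstein distance. Measures on finite sets are identified with vectors. The constants in $\lesssim$, $\gtrsim$, $\asymp$, and those denoted by $C$, depend only on $d,d_0,\alpha$.

## 2. The number of goods in approximate matching equilibria

### 2.1. Upper and lower bounds

Put $p:=d/\alpha$ and $\beta:=\frac1p-\frac12$. For $t\ge1$, define
$$\Phi(t):=\begin{cases}t^{\beta}&\text{if }p<2,\\ \sqrt{1+\log t}&\text{if }(d,\alpha)=(2,1),\\ 1+\log t&\text{if }(d,\alpha)\in\{(3,\frac32),(4,2)\},\\ 1&\text{if }p>2.\end{cases}$$
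We call the parameters *exceptional* if $(d,\alpha)\in\{(3,\frac32),(4,2)\}$ and $d_0>2$.

If $d_0\le p$, let $R(q,\lambda):=q^{-1/d_0}$. If $d_0>p$, let $Q:=q^{1-p/d_0}$ and
$$R(q,\lambda):=q^{-1/p}\min\Big\{\sum_{i=1}^N\lambda_i\,\Phi\big(\theta_i^{-1}\wedge Q\big):\ \theta_i\ge0,\ \sum_{i=1}^N\theta_i\le1\Big\}.\tag{2.1}$$
One can read $\theta_i$ as the share of the $q$ available degrees of freedom that is spent on category $i$. The cap $Q$ limits the loss of a category that receives no share.

**Theorem 2.1** (Thinning). *Let Assumption 1.1 hold. For every $\nu\in\mathcal P(\mathcal Z)$ and $q\in\mathbb N$, there is a probability measure $\hat\nu$ on at most $q$ points of $\operatorname{supp}\nu$ such that*
$$J(\hat\nu)\le J(\nu)+C\,R(q,\lambda).$$

The measure $\nu$ need not be optimal. In particular, the theorem applies to both quality measures returned by the algorithm of [16].

**Theorem 2.2** (Optimality). *If the parameters are not exceptional, then for all $q$, $N$, and $\lambda$,*
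$$E(q,\lambda)\asymp R(q,\lambda).$$
*If they are exceptional, then $q^{-1/2}\lesssim E(q,\lambda)\lesssim q^{-1/2}(1+\log(N\wedge q))$.*

### 2.2. Explicit orders

**Corollary 2.3** (Equal weights). *Let $\lambda_i=1/N$ for all $i$, and let $\epsilon\in(0,1]$. Then*
$$q^\star(\epsilon,\lambda)\asymp\begin{cases}N^{1-p/2}\epsilon^{-p}\ \wedge\ \epsilon^{-2/(1+(2-p)/d_0)}&\text{if }p<2\wedge d_0,\\ \epsilon^{-2}\big(1+\log(N\wedge\epsilon^{-1})\big)&\text{if }(d,\alpha)=(2,1)\text{ and }d_0\ge3,\\ \epsilon^{-(p\wedge d_0)}&\text{if }p>2\text{ or }d_0\le p.\end{cases}$$

For $d_0=\infty$, the first few cases are as follows.

| | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| $\alpha=1$ | $N^{1/2}\epsilon^{-1}\wedge\epsilon^{-2}$ | $\epsilon^{-2}(1+\log(N\wedge\epsilon^{-1}))$ | $\epsilon^{-3}$ |
| $\alpha=2$ | $N^{3/4}\epsilon^{-1/2}\wedge\epsilon^{-2}$ | $N^{1/2}\epsilon^{-1}\wedge\epsilon^{-2}$ | $N^{1/4}\epsilon^{-3/2}\wedge\epsilon^{-2}$ |

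**Corollary 2.4** (Unequal weights). *Let $p<2\wedge d_0$, $r:=2p/(p+2)$, and $\|\lambda\|_r:=(\sum_i\lambda_i^r)^{1/r}$. Then $E(q,\lambda)\lesssim\|\lambda\|_r\,q^{-1/p}$ for all $q$. The reverse inequality holds, up to a constant, whenever $Q^\beta\min_i\lambda_i\ge\|\lambda\|_r$.*

For scalar types and $\alpha=1$, the weights therefore enter through their $\ell_{2/3}$ quasi-norm.

**Remark 2.5** (Scope). The lower bounds concern the worst case under Assumption 1.1. Subclasses with further structure, such as 2-Wasserstein barycenter problems, can need fewer goods. We do not determine the logarithmic factor for exceptional parameters, and we make no claim about running times.

### 2.3. Two refinements for Lipschitz costs

For a probability measure $\mu$ on a compact metric space, let
$$A_\mu(q):=\mathbb E\,W_1\Big(\mu,\frac1q\sum_{j=1}^q\delta_{\xi_j}\Big),\qquad \xi_1,\dots,\xi_q\text{ independent with law }\mu.$$

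**Proposition 2.6** (Exact loss for large teams). *Let $E_\mu(q,N)$ be the supremum of $\Delta_q$ over all problems with $\lambda_i=1/N$, $\mu_1=\dots=\mu_N=\mu$, a compact metric quality space, and continuous costs $c_i$ that are 1-Lipschitz in the type. Then $E_\mu(q,N)\le A_\mu(q)$ for all $N$, and*
$$\lim_{N\to\infty}E_\mu(q,N)=A_\mu(q).$$

The instances behind Theorem 2.2 are discrete and depend on $q$. Neither feature is needed for the factor $\sqrt N$.

**Proposition 2.7** (One instance for all large $q$). *Let $d=\alpha=1$ and $d_0=\infty$, let $N\ge2$ be a power of two, and let $\lambda_i=1/N$. There is an instance whose type measures have densities bounded by 2 and which satisfies $\Delta_q\asymp\sqrt N/q$ for all $q\ge N$.*

## 3. Proof of theoretical results

### 3.1. Tools

Let $g$ be a standard Gaussian vector in $\mathbb R^n$, and let $g_H$ be its orthogonal projection onto a subspace $H$. We use the following known results, in which $K$ and $K'$ are closed convex sets that are symmetric about the origin.

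- (T1) *Dudley's bound* [11], *in truncated form.* Suppose that $T\subset\mathbb R^n$ lies in the centred ball of radius $sn^{-1/2}$ and, for each $\delta\in(0,s]$, is covered by $\exp(C\delta^{-p})$ balls of radius $\delta n^{-1/2}$. Then, for $0\le\eta\le s$,
$$\mathbb E\sup_{t\in T}\langle g,t\rangle\lesssim\eta+n^{-1/2}\int_\eta^s\delta^{-p/2}\,\mathrm d\delta.$$
- (T2) *Anderson's inequality* [4] gives $\mathbb P[g_H\in K]\ge\mathbb P[g\in K]$. Also $\mathbb P[g+v\in K]\ge e^{-\|v\|_2^2/2}\,\mathbb P[g\in K]$ for every $v$, by symmetry and $\cosh\ge1$.
- (T3) *Gaussian correlation* [20]. We have $\mathbb P[g_H\in K\cap K']\ge\mathbb P[g_H\in K]\,\mathbb P[g_H\in K']$.
- (T4) *Partial colouring* [19, Theorem 8]. There are absolute constants $\delta_*,\eta_*\in(0,1)$ such that the following holds for all large $n$. If $\operatorname{codim}H\le\delta_*n$ and $\mathbb P[g_H\in K]\ge e^{-\delta_*n}$, then some $y\in K\cap H\cap[-1,1]^n$ has at least $\eta_*n$ coordinates in $\{-1,1\}$.

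The function $\Phi\ge1$ is non-decreasing. With $\zeta:=\frac1p\wedge\frac14$, it satisfies
$$\Phi(2t)\le4\Phi(t),\qquad \Phi(st)\lesssim s^{1/p-\zeta}\,\Phi(t)\qquad\forall s,t\ge1.\tag{3.1}$$

Let $\mathcal S_0:=\{f\in\mathcal S:f(0)=0\}$ and $\mathcal F:=\mathcal S_0-\mathcal S_0$. The class $\mathcal S_0$ is closed, convex, and uniformly Lipschitz, and it contains 0. So $\mathcal F\supseteq\mathcal S_0$ is compact, convex, and symmetric. For $f\in\mathcal S_0$, let $f^{c_i}(z):=\min_x\{c_i(x,z)-f(x)\}$. This function is 1-Lipschitz, and the map $f\mapsto f^{c_i}$ does not increase uniform distances.

**Lemma 3.1.** *(i) For each $\delta>0$, the class $\mathcal F$ is covered by $\exp(C\delta^{-p})$ uniform balls of radius $\delta$.*

*(ii) For every $\nu\in\mathcal P(\mathcal Z)$, we have $W_{c_i}(\mu_i,\nu)=\sup_{f\in\mathcal S_0}\{\int f\,\mathrm d\mu_i+\int f^{c_i}\,\mathrm d\nu\}$.*

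*Proof.* For $f\in\mathcal S_0$ and $h\in(0,1]$, put
$$f_h(x):=\inf_{y\in\mathcal X}\{f(y)+\langle v_y,x-y\rangle+h^{\alpha-2}\|x-y\|_2^2\}.$$
Since $t^\alpha\le h^\alpha+h^{\alpha-2}t^2$ for $t\ge0$, we have $f-h^\alpha\le f_h\le f$. The function $\|x\|_2^2-h^{2-\alpha}f_h(x)$ is a supremum of affine functions with uniformly bounded coefficients. By Bronshtein's theorem [7], uniformly bounded and uniformly Lipschitz convex functions on $\mathcal X$ admit an $h^2$-net of cardinality $\exp(Ch^{-d})$. Thus $\mathcal S_0$ has a $2h^\alpha$-net of this cardinality, which gives (i).

In Kantorovich duality [22, Theorem 5.10], it suffices to use potentials $f=\min_z\{c_i(\cdot,z)-\varphi(z)\}$ with $\varphi$ continuous. A pointwise attained minimum of members of $\mathcal S$ belongs to $\mathcal S$. Subtracting $f(0)$ gives (ii). ∎

### 3.2. A small ball estimate

**Lemma 3.2.** *Let $x_1,\dots,x_n\in\mathcal X$ and $w_1,\dots,w_n\in[0,1/n]$. Put*
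$$T:=\{(w_jf(x_j))_{j\in[n]}:f\in\mathcal F\},\qquad\|y\|_T:=\max_{t\in T}\langle y,t\rangle,\qquad e_m:=n^{-1/p}\Phi(n/m).$$

*(i) We have $\mathbb E\|g\|_T\lesssim e_1$.*

*(ii) For each $\kappa\in(0,1]$, there is $C_\kappa$, depending only on $\kappa,d,\alpha$, such that $\mathbb P[\|g\|_T\le C_\kappa e_m]\ge e^{-\kappa m}$ for all real $m\in[1,n]$.*

*Proof.* **Step 1: localization.** Let $\rho_m:=e_m/\sqrt m$ and $T_m:=\{t\in T:\|t\|_2\le\rho_m\}$. We claim that
$$\mathbb E\|g\|_{T_m}\lesssim e_m.\tag{3.2}$$
By Lemma 3.1(i), (T1) applies to $T_m$ with $s=\sqrt{n/m}\,e_m$. If $p<2$, then $s=m^{-1/p}$, and $\eta=0$ gives (3.2). If $p\ge2$, take $\eta=n^{-1/p}$, so that $s/\eta=\sqrt{n/m}\,\Phi(n/m)$. This gives (3.2) unless $(d,\alpha)=(2,1)$.

In that remaining case, extend $f\in\mathcal F$ by reflections to a Lipschitz function of period 2 in each variable. Its Fourier coefficients satisfy $\sum_{k\in\mathbb Z^2}\|k\|_2^2|a_k|^2\lesssim1$. Convolution with the Gaussian of covariance $n^{-1}\mathrm{Id}$ changes $f$ by at most $Cn^{-1/2}$ and multiplies $a_k$ by $e^{-\pi^2\|k\|_2^2/(2n)}$.

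Put $u_k:=(w_je^{\mathrm i\pi\langle k,x_j\rangle})_j$. Let $P$ be the orthogonal projection onto the span of the real and imaginary parts of the $u_k$ with $\|k\|_2^2\le m$. Its rank is at most $Cm$. The vector $g^\perp:=g-Pg$ is orthogonal to these $u_k$. It also satisfies $\mathbb E\sum_jw_j|g^\perp_j|\le1$ and $\mathbb E|\langle g^\perp,u_k\rangle|^2\le1/n$ for all $k$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|g^\perp\|_T\lesssim n^{-1/2}+n^{-1/2}\Big(\sum_{\|k\|_2^2>m}\|k\|_2^{-2}e^{-\pi^2\|k\|_2^2/n}\Big)^{1/2}\lesssim e_m.$$
Since $\|g\|_{T_m}\le\rho_m\|Pg\|_2+\|g^\perp\|_T$, (3.2) follows.

The set $T$ has radius at most $Cn^{-1/2}$, and $\rho_1\ge n^{-1/2}$. So $T\subseteq CT_1$, which proves (i).

**Step 2: a recursion.** Let $\phi(u):=-\log\mathbb P[\|g\|_T\le u]$. By convex duality,
$$\|y\|_{T_m}=\inf_v\{\|y-v\|_T+\rho_m\|v\|_2\}.$$
By (3.2) and Markov's inequality, there is a constant $C_1$ such that, with probability at least $\frac12$, some $v$ satisfies
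$$\|g-v\|_T\le C_1e_m,\qquad\|v\|_2\le C_1\sqrt m.$$
Let $g'$ be an independent copy of $g$, and let $b:=\sqrt{63}/8$. The vector
$$bg+\tfrac18g'=b(g-v)+\tfrac18(g'+8bv)$$
is standard Gaussian. Conditioning on $g$ and applying the shift inequality in (T2) gives
$$\phi(C_1e_m+u/8)\le\phi(u)+C_2m\qquad\forall u>0,\tag{3.3}$$
where $C_2:=1+32C_1^2$.

By (i), we can choose $C_3\ge2C_1$ with $\phi(C_3e_1)\le1$. Since $e_{m/2}\le4e_m$, taking $u=C_3e_{m/2}$ in (3.3) yields $\phi(C_3e_m)\le\phi(C_3e_{m/2})+C_2m$ for $m\ge2$. Hence $\phi(C_3e_m)\le2C_2m$ whenever $m\le n$ is a power of two.

Now let $m\in[1,n]$ be arbitrary. If $\kappa m\ge2C_2$, apply the last bound to the largest power of two not exceeding $\kappa m/(2C_2)$, and use (3.1). Otherwise $e_1/e_m$ is bounded in terms of $\kappa$. Then (i) and Markov's inequality give probability at least $e^{-\kappa}\ge e^{-\kappa m}$ for a suitable $C_\kappa$. ∎

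### 3.3. Proof of Theorem 2.1

If $d_0\le p$, partition $[0,1]^{d_0}$ into at most $q$ cubes of diameter at most $Cq^{-1/d_0}$. In each cube, move the mass of $\nu$ to one of its support points. By (A3), $J$ increases by at most $Cq^{-1/d_0}$. From now on, let $d_0>p$, write $R:=R(q,\lambda)$, and fix a minimizer $\theta$ in (2.1).

**Step 1: reduction to a discrepancy problem.** Glue optimal couplings of the pairs $(\mu_i,\nu)$ along $\nu$, as in the binding operation of [16]. This gives a law $\gamma$ of teams $(x_1,\dots,x_N,z)$ on $\Omega:=\mathcal X^N\times\operatorname{supp}\nu$.

Let $I:=\{i:\theta_iQ\ge1\}$. Let $I':=[N]\setminus I$ if $p<2$ and $d_0<\infty$, and let $I':=\emptyset$ otherwise. For a signed measure $\sigma$ on $\Omega$, define the seminorms
$$D_i(\sigma):=\begin{cases}\sup_{f\in\mathcal F}\big|\int f(x_i)\,\mathrm d\sigma\big|&\text{if }i\notin I',\\[2pt] \sup_{f\in\mathcal S_0}\big|\int f^{c_i}(z)\,\mathrm d\sigma\big|&\text{if }i\in I',\end{cases}\qquad D:=\sum_i\lambda_iD_i.$$
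Put $\bar c:=\sum_{i\notin I'}\lambda_ic_i(x_i,z)$.

Let $\hat\gamma\in\mathcal P(\Omega)$ have $z$-marginal $\hat\nu$. For $i\notin I'$, Lemma 3.1(ii) and $f(x_i)+f^{c_i}(z)\le c_i(x_i,z)$ give
$$W_{c_i}(\mu_i,\hat\nu)\le\int c_i\,\mathrm d\hat\gamma+D_i(\hat\gamma-\gamma).$$
For $i\in I'$, the same lemma gives $W_{c_i}(\mu_i,\hat\nu)\le W_{c_i}(\mu_i,\nu)+D_i(\hat\gamma-\gamma)$. Therefore
$$J(\hat\nu)\le J(\nu)+\int\bar c\,\mathrm d(\hat\gamma-\gamma)+D(\hat\gamma-\gamma).\tag{3.4}$$

The test functions defining $D$ have uniformly bounded oscillation. So a Dirac mass at a minimizer of $\bar c$ gives $J(\hat\nu)\le J(\nu)+C$. Since $R\ge q^{-1/p}$, we may assume that $q$ exceeds a large constant. By equicontinuity of the test functions, there is a finitely supported $\gamma^0\in\mathcal P(\Omega)$ with
$$\Big|\int\bar c\,\mathrm d(\gamma^0-\gamma)\Big|+D(\gamma^0-\gamma)\le R.$$

**Step 2: removing a fixed proportion of the atoms.** Let $\gamma'\in\mathcal P(\Omega)$ have $M>q$ atoms. We construct $\gamma''\in\mathcal P(\Omega)$ with at most $(1-\eta_*/4)M$ atoms such that
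$$\int\bar c\,\mathrm d\gamma''=\int\bar c\,\mathrm d\gamma',\qquad D(\gamma''-\gamma')\lesssim(q/M)^\zeta R.\tag{3.5}$$

Let $t_1,\dots,t_n$ be the $n:=\lceil M/2\rceil$ lightest atoms of $\gamma'$, with masses $w_j$ and qualities $z_j$. Then $w_j\le1/(M-n+1)\le1/n$. For $y\in\mathbb R^n$, put $\sigma_y:=\sum_jw_jy_j\delta_{t_j}$.

If $d_0<\infty$, partition $\mathcal Z$ into at most $\delta_*n-1$ cells of diameter at most $h:=Cn^{-1/d_0}$. Otherwise use a single cell. Let $H$ consist of those $y$ for which $\int\bar c\,\mathrm d\sigma_y=0$ and the $z$-marginal of $\sigma_y$ gives mass zero to each cell. Then $\operatorname{codim}H\le\delta_*n$.

*Categories in $I$.* For $i\in I$, we have $\theta_in\ge n/Q\ge\frac12$. Hence the numbers $m_i:=\max\{1,\theta_in\}$ sum to at most $2n$. By Lemma 3.2(ii) with $\kappa=\delta_*/3$, together with (T2), the set
$$K_i:=\{y:D_i(\sigma_y)\le Cn^{-1/p}\Phi(1/\theta_i)\}$$
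satisfies $\mathbb P[g_H\in K_i]\ge e^{-\delta_*m_i/3}$.

*Other categories.* We claim that
$$\mathbb E\,D_i(\sigma_{g_H})\lesssim n^{-1/p}\Phi(n^{1-p/d_0})\qquad\forall i\notin I.\tag{3.6}$$
If $i\notin I\cup I'$, then $p\ge2$ or $d_0=\infty$, so $\Phi(n)\lesssim\Phi(n^{1-p/d_0})$. In this case (3.6) follows from Lemma 3.2(i) and (T2).

If $i\in I'$, consider the projections onto $H$ of the vectors $\pm(w_jf^{c_i}(z_j))_j$ with $f\in\mathcal S_0$. Subtracting a cellwise constant function from $f^{c_i}$ leaves these projections unchanged, so they have norm at most $hn^{-1/2}$. Lemma 3.1(i) supplies the covering bound in (T1). The expectation is therefore at most
$$Cn^{-1/2}h^{1-p/2}\asymp n^{-1/p}\Phi(n^{1-p/d_0}),$$
which proves (3.6). By Markov's inequality, the set
$$K_0:=\Big\{y:\sum_{i\notin I}\lambda_iD_i(\sigma_y)\le Cn^{-1/p}\Phi(n^{1-p/d_0})\sum_{i\notin I}\lambda_i\Big\}$$
satisfies $\mathbb P[g_H\in K_0]\ge\frac12$.

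*All categories together.* Let $K:=K_0\cap\bigcap_{i\in I}K_i$. By (T3), and since $n$ is large,
$$\mathbb P[g_H\in K]\ge\tfrac12e^{-2\delta_*n/3}\ge e^{-\delta_*n}.$$
Take $y$ from (T4). Replacing $y$ by $-y$ if necessary, we may assume that at least $\eta_*n/2$ of its coordinates equal $-1$. Then $\gamma'':=\gamma'+\sigma_y$ is a probability measure with at most $(1-\eta_*/4)M$ atoms, and it gives $\bar c$ the same integral as $\gamma'$. Since $n\asymp M$ and $n^{1-p/d_0}\le(M/q)Q$, the bound in (3.5) follows from $y\in K$ and (3.1).

**Step 3: iteration.** Starting from $\gamma^0$, repeat Step 2 until at most $q$ atoms remain. The successive values of $M$ exceed $q$ and decrease at least geometrically. So the factors $(q/M)^\zeta$ have a bounded sum, and (3.4) completes the proof. ∎

### 3.4. Finite instances and a basic lower bound

Given $n\in\mathbb N$, a measure $\nu^*\in\mathcal P([n])$, and maps $\chi_i:[n]\to\mathcal X$, define
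$$\omega(x,x'):=b_0\big(\|x-x'\|_2^\alpha\wedge n^{-1/d_0}\big),\qquad c_i(x,z):=\omega(x,\chi_i(z)),\qquad\mu_i:=\chi_{i\#}\nu^*.$$
Identify $\mathcal Z=[n]$ with grid points of $[0,1]^{d_0}$ at mutual distances at least $\frac12n^{-1/d_0}$. If $d_0=\infty$, use the discrete metric.

For a small constant $b_0\in(0,\frac12]$, this is an instance. Indeed, $c_i(x,\cdot)$ is 1-Lipschitz because its values lie in $[0,\frac12n^{-1/d_0}]$. The function $\|\cdot-x'\|_2^\alpha$ is 1-Lipschitz if $\alpha=1$, and has a bounded $(\alpha-1)$-Hölder gradient on $\mathcal X$ if $\alpha>1$. So $b_0\|\cdot-x'\|_2^\alpha$ belongs to $\mathcal S$, as does its minimum with a constant. In this instance,
$$\min J=J(\nu^*)=0,\qquad J(\nu)\ge\sum_i\lambda_iW_\omega(\chi_{i\#}\nu^*,\chi_{i\#}\nu).\tag{3.7}$$
If $\chi_i$ takes its values among $k$ grid points at mutual distances at least $\frac12k^{-1/d}$, then
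$$W_\omega(\chi_{i\#}\nu^*,\chi_{i\#}\nu)\gtrsim\big(k^{-1/p}\wedge n^{-1/d_0}\big)\,\|\chi_{i\#}(\nu^*-\nu)\|_1.\tag{3.8}$$

Take $n=k=2q$, uniform $\nu^*$, and injective maps $\chi_i$. Every $\nu$ with at most $q$ atoms satisfies $\|\nu^*-\nu\|_1\ge\frac12$, so
$$E(q,\lambda)\gtrsim q^{-1/(p\wedge d_0)}.\tag{3.9}$$
Together with Theorem 2.1, this proves Theorem 2.2 when $d_0\le p$ or $p>2$. It also proves the statement for exceptional parameters, on taking $\theta_i=1/N$ in (2.1). Two lower bounds remain.

### 3.5. Proof of Theorem 2.2 for $p<2\wedge d_0$

**Lemma 3.3.** *Let $n$ be even and let $U$ be an orthogonal $n\times n$ matrix. There is a probability vector $\nu^*$ such that $\|U(\nu^*-v)\|_1\ge1/400$ for every $v\in\mathbb R^n$ with at most $n/2$ non-zero entries.*

*Proof.* Put $k:=n/2$ and $a:=1/400$, and let $\xi$ be uniform on $[0,1]^n$. Suppose that $\|U(\xi-v)\|_1\le an$, where $v$ vanishes on a set $S$ of $k$ coordinates. Then $\xi|_S$ lies in the convex hull of the $2n$ points $\pm an\,u|_S$, with $u$ ranging over the rows of $U$.

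This polytope is covered by at most $\binom{2n}{k}\le4^n$ simplices, each spanned by the origin and $k$ of those points. By Hadamard's inequality, each simplex has volume at most $(an)^k/k!\le(2ea)^k$. There are at most $2^n$ sets $S$. So the probability that such a $v$ exists is at most
$$8^n(2ea)^k=(128ea)^k<1.$$
Choose $\xi$ for which no such $v$ exists. Since $0<\|\xi\|_1\le n$, the vector $\nu^*:=\xi/\|\xi\|_1$ has the required property. ∎

Call a family of $M$ unit vectors in $\mathbb R^n$ a *layer of size $M$* if their supports partition $[n]$ and all their non-zero entries equal $\pm\sqrt{M/n}$.

**Lemma 3.4** (Walsh wavelet packets). *If $n,M_1,\dots,M_s$ are powers of two and $\sum_kM_k=n$, then $\mathbb R^n$ has an orthonormal basis that is a disjoint union of layers of sizes $M_1,\dots,M_s$.*

*Proof.* We use induction on $s$. For $s=1$, take the standard basis. For $s\ge2$, divisibility shows that the smallest size $M$ occurs at least twice. Merge two copies of it and apply the induction hypothesis. Pair up the vectors in the resulting layer of size $2M$, and replace each pair $u,u'$ by $(u\pm u')/\sqrt2$. The sums form one layer of size $M$, and the differences form another. ∎

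Let $n\in[2q,4q)$ be a power of two, and let $m_0\le n$ be the smallest power of two with $m_0\ge n^{p/d_0}$. Then $Q\le2n/m_0$.

A *design* consists of disjoint non-empty sets $G_1,\dots,G_s\subseteq[N]$ and powers of two $M_k\ge m_0$ with $\sum_kM_k=n$. Its *value* is $\min_k\lambda(G_k)M_k^{-1-\beta}$, where $\lambda(G):=\sum_{i\in G}\lambda_i$. The set of designs is finite and non-empty. Let $\tau>0$ be the largest value. We show that
$$R(q,\lambda)\lesssim\tau\sqrt n\lesssim E(q,\lambda).\tag{3.10}$$

**The first inequality.** Put $t:=2\tau m_0^{1+\beta}$, and call $i$ *heavy* if $\lambda_i\ge t$. To each heavy $i$, assign as its size the largest power of two $M_i'$ with $2\tau(M_i')^{1+\beta}\le\lambda_i$. Pack the other categories greedily into $\ell$ groups of weight in $[t,2t)$, leaving a remainder of weight less than $t$. Assign the size $m_0$ to each of these $\ell$ groups.

The assigned sizes sum to less than $n$. Otherwise, cap them at $n$ and list them in decreasing order. Since they are powers of two, some initial segment sums to exactly $n$. It forms a design of value at least $2\tau$, a contradiction.

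We may therefore use $\theta_i:=M_i'/n$ for heavy $i$, and $\theta_i:=0$ otherwise, in (2.1). The heavy categories contribute at most
$$\sum_{i\text{ heavy}}2\tau(2M_i')^{1+\beta}(n/M_i')^\beta\lesssim\tau n^{1+\beta}.$$
Since $\ell<n/m_0$, the others contribute at most $(2\ell+1)\,t\,(2n/m_0)^\beta\lesssim\tau n^{1+\beta}$. Multiplying by $q^{-1/p}$ gives the first inequality in (3.10).

**The second inequality.** Take a design of value $\tau$ and corresponding layers $B_1,\dots,B_s$ from Lemma 3.4. Let $U$ have the vectors of these layers as its rows, and take $\nu^*$ from Lemma 3.3.

For $i\in G_k$, label each good $z\in[n]$ by the unique $u\in B_k$ with $u_z\ne0$, together with the sign of $u_z$. Let $\chi_i$ place these labels at distinct points of a grid with $2M_k$ points. For categories outside the design, let $\chi_i$ be constant.

For $\sigma:=\nu^*-\nu$ and $i\in G_k$, the definition of a layer gives
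$$\|\chi_{i\#}\sigma\|_1\ge\sqrt{n/M_k}\,\sum_{u\in B_k}|\langle u,\sigma\rangle|.$$
We have $M_k^{-1/p}\le n^{-1/d_0}$ and $\frac1p+\frac12=1+\beta$. So (3.7) and (3.8) yield
$$J(\nu)\gtrsim\sqrt n\sum_k\lambda(G_k)M_k^{-1-\beta}\sum_{u\in B_k}|\langle u,\sigma\rangle|\ge\tau\sqrt n\,\|U\sigma\|_1.$$
If $\nu$ has at most $q\le n/2$ atoms, then $\|U\sigma\|_1\ge1/400$. This proves (3.10). ∎

### 3.6. Proof of Theorem 2.2 for $(d,\alpha)=(2,1)$ and $d_0\ge3$

Let $\xi_1,\xi_2,\dots$ be independent with law $\mu$, and let $\nu$ be a deterministic probability vector with at most $k$ non-zero entries. Averaging over permutations of $k$ indices that contain its support, and using the convexity of $W_1$, gives
$$\mathbb E\,W_1\Big(\mu,\sum_j\nu_j\delta_{\xi_j}\Big)\ge A_\mu(k).\tag{3.11}$$

In this subsection, $\mu$ is Lebesgue measure on $[0,1]^2$. The Ajtai–Komlós–Tusnády theorem [1, 6] states that
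$$A_\mu(k)\asymp r_k:=\sqrt{(1+\log k)/k}.$$
We have $r_k/r_{kl}\ge\sqrt{l/(1+\log l)}$. So there is an absolute power of two $L_*$ such that $A_\mu(L/L_*)-A_\mu(L)\ge3r_L$ for all powers of two $L\ge L_*$.

**Lemma 3.5.** *Let $L\ge L_*$ be a power of two, let $M\ge L^4$, and let $\upsilon$ be uniform on $[L]$. There are maps $\psi_1,\dots,\psi_M:[L]\to[0,1]^2$ such that*
$$\frac1M\sum_{j=1}^MW_1(\psi_{j\#}\upsilon,\psi_{j\#}\nu)\ge r_L$$
*for every $\nu\in\mathcal P([L])$ with at most $L/L_*$ atoms.*

*Proof.* Choose all the values $\psi_j(z)$ independently with law $\mu$. For fixed $\nu$, each summand lies in $[0,\sqrt2]$. Its mean is at least $3r_L$, by (3.11) and the triangle inequality. By Hoeffding's inequality, the average falls below $3r_L-L^{-1/2}$ with probability at most $e^{-M/L}\le e^{-L^3}$.

At most $(L^2+1)^L<e^{L^3}$ probability vectors have all entries in $L^{-2}\mathbb Z$. So some choice of maps gives an average of at least $2r_L$ for all such vectors with at most $L/L_*$ atoms. Any other $\nu$ can be rounded to one of them, without enlarging its support, with $\ell_1$ error at most $1/L$. This changes each summand by at most $1/L\le r_L$. ∎

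**Step 1: grouping the categories.** Order the weights so that $\lambda_1\ge\lambda_2\ge\cdots$, and put $\lambda_i:=0$ for $i>N$. Let $n\in[2L_*q,4L_*q)$ be a power of two, and let $\nu^*$ be uniform on $[n]$. For $k\ge0$, define
$$G_k:=\{i:2^k\le i<2^{k+1}\},\qquad\Lambda_k:=2^k\lambda_{2^{k+1}}.$$
Let $L_k$ be the largest power of two with $L_k^4\le2^k\wedge n$. Call $k$ *active* if $\Lambda_k>0$ and $L_k\ge L_*$.

We have $\sum_k\Lambda_k\le1$ and $\lambda(G_{k+1})\le2\Lambda_k$. Moreover, $i\wedge n\le64L_k^4$ for $i\in G_{k+1}$. Choosing $\theta_i=1/(2i^2)$ in (2.1) gives
$$\sqrt q\,R(q,\lambda)\lesssim\sum_i\lambda_i\sqrt{1+\log(i\wedge n)}\lesssim1+\sum_{k\text{ active}}\Lambda_k\sqrt{1+\log L_k}.\tag{3.12}$$

**Step 2: the instance.** For each active $k$, proceed as follows with $L:=L_k$. Split $[n]$ into $m:=n/L$ blocks, each identified with $[L]$. Assign to the blocks $m$ squares in $[0,1]^2$ of side $h:=1/(8\sqrt m)$, at mutual distances at least $3h$. Since $d_0\ge3$, we have $3h\le n^{-3/8}\le n^{-1/d_0}$. Thus $\omega(x,x')=b_0\|x-x'\|_2$ within a square, and $\omega\ge3b_0h$ between different squares.

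Take maps $(\psi_i)_{i\in G_k}$ from Lemma 3.5 with $M=2^k$. On each block, let $\chi_i$ be $\psi_i$ rescaled to the square of that block. For categories in no active group, let $\chi_i$ be constant.

**Step 3: separating the blocks.** Fix an active $k$, a category $i\in G_k$, and $\nu\in\mathcal P([n])$. Let $\nu_B$ be the conditional law of $\nu$ on the block $B$, or any Dirac mass in $B$ if $\nu(B)=0$. We claim that
$$W_\omega(\chi_{i\#}\nu^*,\chi_{i\#}\nu)\ge\frac{b_0h}{m}\sum_BW_1(\psi_{i\#}\upsilon,\psi_{i\#}\nu_B).\tag{3.13}$$

Given a coupling of the two measures on the left, let $s_B$ be the mass that it transports within the square of $B$. Put $t_B:=\max\{1/m,\nu(B)\}$. By adding mass $t_B-s_B$ within that square, we can complete this part of the coupling to a coupling of $t_B\chi_{i\#}\nu^*_B$ and $t_B\chi_{i\#}\nu_B$. Since $t_B-s_B\le(1/m-s_B)+(\nu(B)-s_B)$, the total added cost is at most
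$$\sqrt2\,b_0h\sum_B(t_B-s_B)\le2\sqrt2\,b_0h\Big(1-\sum_Bs_B\Big).$$
The original coupling pays at least $3b_0h(1-\sum_Bs_B)$ for transport between squares, which covers this added cost. Since $t_B\ge1/m$, (3.13) follows.

**Step 4: conclusion.** Let $\nu$ have at most $q$ atoms. For each active $k$, at least half of the blocks contain at most $2q/m\le L_k/L_*$ atoms. Sum (3.13) over $i\in G_k$, use $\lambda_i\ge\lambda_{2^{k+1}}$, and apply Lemma 3.5 in those blocks. By (3.7),
$$J(\nu)\gtrsim\sum_{k\text{ active}}\Lambda_k\sqrt{L_k/n}\;r_{L_k}\asymp q^{-1/2}\sum_{k\text{ active}}\Lambda_k\sqrt{1+\log L_k}.$$
Together with (3.9) and (3.12), this gives $R(q,\lambda)\lesssim E(q,\lambda)$. The proof of Theorem 2.2 is complete. ∎

### 3.7. Proofs of the remaining results

*Proof of Corollary 2.3.* The case $d_0\le p$ is immediate, so let $d_0>p$. In (2.1), the choice $\theta_i=1/N$ is admissible. Conversely, every admissible $\theta$ has $\theta_i\le2/N$ for at least half of the indices. By (3.1) and Theorem 2.2,
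$$E(q,\lambda)\asymp\varrho(q):=q^{-1/p}\,\Phi\big(N\wedge q^{1-p/d_0}\big).$$
Substituting the claimed order for $q$ gives $\varrho(q)\asymp\epsilon$ in each case. Also $\varrho(sq)\lesssim s^{-\zeta}\varrho(q)$ for all real $s,q\ge1$, again by (3.1). These two facts determine $q^\star$ up to a constant factor. ∎

*Proof of Corollary 2.4.* We have $r=1/(1+\beta)$. By Hölder's inequality, the minimum of $\sum_i\lambda_i\theta_i^{-\beta}$ over admissible $\theta$ is $\|\lambda\|_r$, attained for $\theta_i$ proportional to $\lambda_i^r$. The cap $Q$ can only lower the sum, which gives the upper bound. If the cap is reached for some $i$, the sum in (2.1) is at least $Q^\beta\min_i\lambda_i$. This gives the lower bound. ∎

*Proof of Proposition 2.6.* Let $\gamma$ be the law of teams obtained from a minimizer of $J$, and let $\hat\gamma$ be the empirical measure of $q$ independent teams. Denote its marginals by $\hat\mu_i$ and $\hat\nu$. Gluing and the Lipschitz condition give
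$$W_{c_i}(\mu,\hat\nu)\le\int c_i\,\mathrm d\hat\gamma+W_1(\mu,\hat\mu_i).$$
Taking expectations and averaging over $i$ yields $\Delta_q\le A_\mu(q)$.

For the converse, take $\mathcal Z=[L]$ with $L\ge q$. Let $c_i(x,z)$ be the distance from $x$ to $\xi_{i,z}$, where the points $\xi_{i,z}$ are independent with law $\mu$. Then
$$J(\nu)=\frac1N\sum_{i=1}^NW_1\Big(\mu,\sum_z\nu_z\delta_{\xi_{i,z}}\Big).$$
The summands are uniformly Lipschitz in $\nu$. By the strong law of large numbers, $J$ almost surely converges uniformly on $\mathcal P([L])$ to its expectation as $N\to\infty$. This limit is at least $A_\mu(q)$ on measures with at most $q$ atoms, by (3.11), and equals $A_\mu(L)$ at the uniform measure. Hence
$$\liminf_{N\to\infty}E_\mu(q,N)\ge A_\mu(q)-A_\mu(L).$$
Finally, $A_\mu(L)\to0$ as $L\to\infty$. ∎

*Proof of Proposition 2.7.* Let $s_1,\dots,s_N\in\{-1,1\}^N$ be the rows of a Hadamard matrix, and let $U$ have rows $s_i/\sqrt N$. Let $w$ be the probability vector given by Lemma 3.3 for $U$. With $\mathbf e_l$ denoting the standard basis vectors, put
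$$\mathcal Z:=\{t\mathbf e_l:t\in[0,1],\ l\in[N]\},\qquad\chi_i(z):=\tfrac12(1+\langle s_i,z\rangle),\qquad c_i(x,z):=|x-\chi_i(z)|,$$
and give $\mathcal Z$ the $\ell_1$ metric. Let $\nu^*$ spread the mass $w_l$ uniformly over the $l$-th segment, and let $\mu_i:=\chi_{i\#}\nu^*$. These measures have densities bounded by 2, and $\min J=0$. Theorem 2.1 gives $\Delta_q\lesssim\sqrt N/q$.

Now let $\nu$ have at most $q$ atoms, where $q\ge N$. Define $F(t)\in\mathbb R^N$ by $F_l(t):=(\nu^*-\nu)(\{u\mathbf e_l:t<u\le1\})$. The formula for $W_1$ in terms of distribution functions gives
$$J(\nu)\ge\frac1{2N}\sum_i\int_0^1|\langle s_i,F(t)\rangle|\,\mathrm dt=\frac1{2\sqrt N}\int_0^1\|UF(t)\|_1\,\mathrm dt.$$

Put $h:=N/(8q)\le\frac18$. The number of atoms $z$ of $\nu$ with $t<\|z\|_1\le t+h$ has integral at most $qh=N/8$ over $t$. So this number is at most $N/2$ on a subset of $[0,1-h]$ of measure at least $\frac12$. For $t$ in that subset, $(F(t)-F(t+h))/h$ differs from $w$ in at most $N/2$ coordinates. Lemma 3.3 then gives
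$$\|UF(t)\|_1+\|UF(t+h)\|_1\ge h/400.$$
Integrating yields $J(\nu)\gtrsim h/\sqrt N\asymp\sqrt N/q$. ∎
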